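# On necessary and sufficient conditions for sequential well-posedness of semi-infinite set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes the well-posedness of semi-infinite set optimization problems under uniform perturbations of the objective and the constraints. For objectives with nonempty bounded values, we first compute, in order-unit norms, the exact distance from a given problem to the problems that have a prescribed point as an efficient solution. We then consider a compact decision set, cone lower semicontinuous constraints and a compact-valued lower continuous objective. We prove that such a problem is sequentially generalized well-posed if and only if every nonefficient feasible point is strictly dominated by a strong Slater point. This contains a theorem of Duy and Long, whose hypotheses are shown to make all feasible points efficient unless the decision set is a segment. Finally, if the objective is also continuous and a bound on the data error is known, an explicit regularization restores subsequential convergence to efficient solutions. It requires no convexity, constraint qualification or converse property.

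**Keywords** Semi-infinite set optimization · Efficient solution · Well-posedness under perturbations · Residual function · Regularization

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C34

## 1 Introduction

Well-posedness expresses the requirement that approximate solutions of an optimization problem be close to exact ones. In the notion of Tykhonov (1966) the data are fixed, while in that of Zolezzi (1996) they are perturbed as well. For set optimization problems, whose objective values are compared by the relations of Kuroiwa (1998), the subject was initiated by Zhang et al. (2009). Further developments can be found in Long and Peng (2013); Han and Huang (2017); Crespi et al. (2018); Han et al. (2020); Peng et al. (2026).

Problems with infinitely many constraints were studied by Peng et al. (2017) in the vector case, and by Duy (2023) and Duy and Long (2023) in the set case. The main theorem of the last paper, recalled below as Theorem A, gives sufficient conditions for *sequential generalized well-posedness*. Besides compactness and continuity, it requires a convex decision set, quasiconvex constraints, the Slater condition and a strong converse property of the objective.

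The closest necessary conditions that we know concern continuous vector-valued data on compact sets. There, upper continuity of the efficient solution map forces efficient and weakly efficient solutions to coincide. The converse holds if the feasible set is fixed (Xiang and Zhou 2006) or depends lower continuously on the data (Chuong et al. 2009). We are not aware of a characterization, even for vector problems, that allows perturbed constraints without such a regularity assumption.

Our aim is to give this characterization for set optimization problems, together with a quantitative version. The results are as follows.

1. For any problem whose objective has nonempty bounded values, the efficient solutions of all problems at distance less than $\delta$ form exactly a strict sublevel set of one explicit function (Theorem 3). This characterizes well-posedness and gives its exact modulus (Theorem 4).
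2. For a compact decision set and lower semicontinuous data with compact objective values, well-posedness is equivalent to a strict domination condition (Theorem 6). Theorem A is a special case. Its hypotheses allow a nonefficient feasible point only when the decision set is a segment (Proposition 8).
3. Under uniform quasiconvexity, semicontinuity and boundedness assumptions, an explicit error estimate holds without compactness of the decision set and without the Slater condition (Theorem 9).
4. If the objective in item 2 is continuous and an error bound is known, the convergence asserted in Theorem A can be restored by regularization (Theorem 12). In contrast, no method recovers the whole efficient set of every such problem in a single limit (Proposition 13).

Section 2 collects notation and auxiliary facts. Section 3 introduces the residual function, which is applied to well-posedness in Sect. 4. Section 5 deals with regularization.

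## 2 Preliminaries

Let $A$ be a nonempty subset of a Banach space $\mathbb X$ and let $T$ be a nonempty set. We write $H$ for the Hausdorff distance in $\mathbb X$. We put $d(x,\emptyset)=+\infty$, and a supremum of distances over the empty set is $0$.

Let $C\subset\mathbb R^l$ and $K\subset\mathbb R^m$ be closed, convex, pointed and solid cones, and fix $e\in\operatorname{int}C$ and $k\in\operatorname{int}K$. Let $\mathcal B$ be the family of nonempty bounded subsets of $\mathbb R^l$. For $B,B'\in\mathcal B$,
$$B\preceq B'\iff B\subset B'-C,\qquad B\prec B'\iff B\subset B'-\operatorname{int}C .$$

Let $\mathbb P$ be the set of all pairs $p=(f,F)$ with $f:A\times T\to\mathbb R^m$ and $F:A\to\mathcal B$. Each $p$ defines the problem
$$\text{Minimize }F(x)\ \text{ subject to }\ x\in\Omega(f):=\{x\in A: f(x,t)\in-K\ \ \forall t\in T\}.\tag{SISP}$$

**Definition 1** A point $x\in\Omega(f)$ is *efficient* if $y\in\Omega(f)$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$. It is *weakly efficient* if the same implication holds for $\prec$. The corresponding sets are denoted by $E(p)$ and $E_w(p)$. For $\varepsilon\ge0$, let
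$$\Xi(p,\varepsilon)=\{x\in\Omega(f):F(x)\preceq F(s)+\varepsilon e\ \text{ for some }s\in E(p)\}.$$

The Gerstewitz function $\xi_e(u)=\min\{r\in\mathbb R:u\in re-C\}$ is finite, sublinear, continuous and $C$-increasing, and $\xi_e(u+re)=\xi_e(u)+r$. Moreover, $\{\xi_e\le0\}=-C$ and $\{\xi_e<0\}=-\operatorname{int}C$; see Gerth and Weidner (1990). The order-unit norm is $|u|_e=\max\{\xi_e(u),\xi_e(-u)\}$, and $H_e$ denotes its Hausdorff distance. We define $\xi_k$ and $|\cdot|_k$ on $\mathbb R^m$ in the same way and set
$$D(p,p')=\max\Big\{\sup_{(x,t)\in A\times T}|f(x,t)-f'(x,t)|_k,\ \sup_{x\in A}H_e(F(x),F'(x))\Big\}.$$
We write $p_n\to p$ if $D(p_n,p)\to0$. By equivalence of norms, this is the convergence used by Duy and Long (2023). Restricting the values to $\mathcal B$ excludes no perturbation at finite distance from $p$.

**Definition 2** A sequence $\{x_n\}$ is *approximately minimizing* for $p$ if $x_n\in\Xi(p_n,\varepsilon_n)$ for some $p_n\to p$ and $\varepsilon_n\to0$. We say that (SISP) is

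- (a) *sequentially generalized well-posed* at $p$ if every such sequence has a subsequence converging to a point of $E(p)$;
- (b) *sequentially B-well-posed* at $p$ if $d(x_n,E(p))\to0$ for every such sequence.

Notion (a) is that of Duy and Long (2023). It implies (b), which is modelled on Bednarczuk (1994).

A map $v$ from a topological space into $\mathbb R^m$ is *$K$-lsc* if, for every $\bar x$ and every neighborhood $V$ of $v(\bar x)$, one has $v(x)\in V+K$ near $\bar x$. It is *$K$-usc* if $-v$ is $K$-lsc. We shall use the following conditions.

- **(H1)** $f(\cdot,t)$ is $K$-lsc for each $t\in T$.
- **(H2)** $F$ is compact-valued and lower continuous, that is, $d(b,F(x_n))\to0$ whenever $x_n\to x$ in $A$ and $b\in F(x)$.
- **(H3)** $F$ is compact-valued and continuous (equivalently, compact-valued and $H_e$-continuous).

**Theorem A** (Duy and Long 2023, Theorem 8) *Let $A$ be compact and convex, and let $T$ be a compact subset of a Banach space. Assume (H1), (H3), $E(p)\ne\emptyset$ and the following:*

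- *(i) $f(x,\cdot)$ is $K$-usc for each $x$, and some $x_0\in A$ satisfies $f(x_0,t)\in-\operatorname{int}K$ for all $t$;*
- *(ii) if $f(x,t)\in-K$ and $f(y,t)\in-\operatorname{int}K$, then $f(\lambda x+(1-\lambda)y,t)\in-\operatorname{int}K$ for $\lambda\in\,]0,1[$;*
- *(iii) (strong converse property) if $y\neq x$, $F(y)\preceq F(x)$, $F_n\to F$ uniformly, $x_n\to x$ and $y_n\to y$, then $F_n(y_n)\preceq F_n(x_n)$ for some $n$.*

*Then (SISP) is sequentially generalized well-posed at $p$.*

We scalarize the data by
$$g_f(x)=\sup_{t\in T}\xi_k(f(x,t)),\qquad \tau(B,B')=\sup_{b\in B}\inf_{b'\in B'}\xi_e(b-b'),\qquad \tau_F(y,x)=\tau(F(y),F(x)).$$
Then $\Omega(f)=\{g_f\le0\}$. The elements of $\Omega^\circ(f):=\{g_f<0\}$ are the *strong Slater points*. The function $\tau$ is finite on $\mathcal B\times\mathcal B$. It goes back to Hernández and Rodríguez-Marín (2007), and parts (a) and (b) of the next lemma are standard.

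**Lemma 1** *Let $B,B',B''\in\mathcal B$ and $r,r'\in\mathbb R$.*

- *(a) One has $\tau(B+re,B'+r'e)=\tau(B,B')+r-r'$ and*
$$\tau(B,B'')\le\tau(B,B')+\tau(B',B''),\qquad \tau(B,B')\le H_e(B,B'),\qquad\tau(B,B)=0.$$
- *(b) If $\tau(B,B')<0$, then $B\prec B'$. If $B\preceq B'$, then $\tau(B,B')\le0$. Both converses hold for compact sets.*
- *(c) If $x\in\Xi(p,\varepsilon)$ and $y\in\Omega(f)$, then $\tau_F(y,x)\ge-\varepsilon$.*

*Proof* (a) The first three relations follow from the translation property, the subadditivity of $\xi_e$ and the bound $\xi_e\le|\cdot|_e$. They give $\tau(B,B)\le0$ and $\tau(B,B)\le2\tau(B,B)$, so $\tau(B,B)=0$.

(b) Use the description of $\{\xi_e<0\}$ and $\{\xi_e\le0\}$. For compact sets, the infimum and the supremum defining $\tau$ are attained.

(c) There is $s\in E(p)$ with $\tau_F(x,s)\le\varepsilon$. If $\tau_F(y,s)<0$, then $F(y)\preceq F(s)$, hence $F(s)\preceq F(y)$, and $0=\tau_F(s,s)\le\tau_F(s,y)+\tau_F(y,s)<0$. This is impossible. Thus $0\le\tau_F(y,s)\le\tau_F(y,x)+\varepsilon$. □

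By (a), $\tau$ is $1$-Lipschitz in each variable for $H_e$. Hence $D(p,p')\le\delta$ implies
$$g_f-\delta\le g_{f'}\le g_f+\delta,\qquad|\tau_{F'}-\tau_F|\le2\delta.\tag{1}$$
Also $\tau(B,B')+\tau(B',B)\ge0$. For compact-valued $F$ we therefore have
$$E_w(p)=\{x\in\Omega(f):\tau_F(y,x)\ge0\ \ \forall y\in\Omega(f)\}.\tag{2}$$

**Lemma 2**

- *(a) Under (H1), $g_f$ is lower semicontinuous.*
- *(b) Under (H2), for each $B\in\mathcal B$, the function $\tau(F(\cdot),B)$ is lower semicontinuous and $\tau(B,F(\cdot))$ is upper semicontinuous.*
- *(c) If $T$ is compact and $f(x,\cdot)$ is $K$-usc, then $x\in\Omega^\circ(f)$ if and only if $f(x,t)\in-\operatorname{int}K$ for all $t$.*

*Proof* The function $\xi_k$ is continuous and $K$-increasing. Its composition with a $K$-lsc ($K$-usc) map is therefore lower (upper) semicontinuous. This gives (a) and (c).

For (b), let $x_n\to x$. The $1$-Lipschitz functions $d(\cdot,F(x_n))$ tend to $0$ pointwise on the compact set $F(x)$, hence uniformly. So $\limsup_n\tau_F(x,x_n)\le0$. It remains to use
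$$\tau(F(x),B)\le\tau_F(x,x_n)+\tau(F(x_n),B),\qquad\tau(B,F(x_n))\le\tau(B,F(x))+\tau_F(x,x_n).\qquad\square$$

## 3 The residual function of (SISP)

In this section we determine how large a perturbation must be to make a given point efficient. No compactness, continuity or convexity is assumed.

**Definition 3** The *residual function* of $p=(f,F)\in\mathbb P$ is
$$\rho_p(x)=\max\Big\{g_f(x),\ \sup_{y\in A}\min\big\{-g_f(y),\,-\tfrac12\tau_F(y,x)\big\}\Big\},\qquad x\in A.$$

The choice $y=x$ shows that $\rho_p(x)\in[0,+\infty]$. By Lemma 2, $\rho_p$ is lower semicontinuous under (H1) and (H2).

**Remark 1** The definition combines two known devices. One is the improvement function of constrained optimization (Kiwiel 1985). The other is the gap function of vector and set optimization (Liu et al. 2009; Tanabe et al. 2020; Han 2026), which is used in those works to estimate the distance to the solutions of a fixed problem. Here we identify $\rho_p$ as a distance in the space of problems.

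**Theorem 3** *Let $p\in\mathbb P$ and $x\in A$.*

- *(a) If $x\in\Xi(p',\varepsilon)$, then $\rho_p(x)\le D(p,p')+\varepsilon/2$.*
- *(b) If $\rho_p(x)<\delta<+\infty$, there is $h:A\to[-\delta,\delta]$ such that $x\in E(f+hk,F+he)$.*

*Consequently, $\rho_p(x)=\inf\{D(p,p'):x\in E(p')\}$, and for every $\delta>0$,*
$$\bigcup_{D(p,p')<\delta}E(p')=\{x\in A:\rho_p(x)<\delta\}.\tag{3}$$

*Proof* (a) Let $p'=(f',F')$. We have $g_{f'}(x)\le0$. If $y\notin\Omega(f')$, then $-g_{f'}(y)<0$. If $y\in\Omega(f')$, then $-\frac12\tau_{F'}(y,x)\le\varepsilon/2$ by Lemma 1(c). Thus $\rho_{p'}(x)\le\varepsilon/2$. By (1), $\rho_p\le\rho_{p'}+D(p,p')$.

(b) Put $\eta=\rho_p(x)$ and
$$u(y)=\min\{-g_f(y),\,-\tau_F(y,x)-\delta\},\qquad h(y)=\max\{u(y),-\delta\}+(\delta-\eta)\min\{1,\|y-x\|\}.$$
Each $y$ satisfies $-g_f(y)\le\eta$ or $-\tau_F(y,x)\le2\eta$. Hence $u\le\eta$ and $|h|\le\delta$. Moreover, $h(x)=-\delta$, and $h(y)>u(y)$ for $y\ne x$.

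Let $(f',F')=(f+hk,F+he)$. Then $g_{f'}=g_f+h$, so $g_{f'}(x)\le\eta-\delta<0$. Let $y\in\Omega(f')$ with $y\ne x$. Since $-g_f(y)\ge h(y)>u(y)$, we have $u(y)=-\tau_F(y,x)-\delta$. Therefore
$$\tau_{F'}(y,x)=\tau_F(y,x)+h(y)+\delta=h(y)-u(y)>0.$$
Thus $F'(y)\not\preceq F'(x)$, and $x\in E(f',F')$.

The last assertions follow from (a) with $\varepsilon=0$ and from (b), since $D(p,(f',F'))\le\delta$. □

**Remark 2** If $g_f$ and $F$ are continuous (Lipschitz), where $F$ is measured by $H_e$, then so is $h$. Hence (3) does not depend on admitting irregular perturbations.

## 4 Sequential well-posedness of (SISP)

We first characterize well-posedness for arbitrary $p\in\mathbb P$. For $\delta>0$, put
$$\mu_p(\delta)=\sup\{d(x,E(p)):x\in A,\ \rho_p(x)<\delta\}.$$

**Theorem 4** *Let $p\in\mathbb P$.*

- *(a) (SISP) is sequentially generalized well-posed at $p$ if and only if every sequence with $\rho_p(x_n)\to0$ has a subsequence converging to a point of $E(p)$.*
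- *(b) (SISP) is sequentially B-well-posed at $p$ if and only if $\mu_p(\delta)\to0$ as $\delta\downarrow0$.*
- *(c) For every $\delta>0$, $\ \sup\{d(x,E(p)):x\in E(p'),\ D(p,p')<\delta\}=\mu_p(\delta)$.*

*Proof* By Theorem 3(a), $\rho_p$ tends to $0$ along every approximately minimizing sequence. Conversely, let $\rho_p(x_n)\to0$, and discard the finitely many terms with $\rho_p(x_n)=+\infty$. Theorem 3(b) gives $p_n$ with $x_n\in E(p_n)$ and $D(p_n,p)\le\rho_p(x_n)+1/n$. Hence $\{x_n\}$ is approximately minimizing. This proves (a) and (b), while (c) follows from (3). □

The characterizations in Duy and Long (2023, Theorems 6 and 7) involve the solutions of all nearby problems. Conditions (a) and (b) involve only the nominal data. One consequence is that semialgebraic problems have a Hölder rate even under non-semialgebraic perturbations.

**Corollary 5** *Let $A$, $T$, $C$, $K$ and the graphs of $f$ and $F$ be semialgebraic subsets of Euclidean spaces. If (SISP) is sequentially B-well-posed at $p$, there are $c,\gamma,\delta_0>0$ such that*
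$$d(x,E(p))\le c\,(D(p,p')+\varepsilon)^\gamma$$
*whenever $p'\in\mathbb P$, $x\in\Xi(p',\varepsilon)$ and $D(p,p')+\varepsilon<\delta_0$.*

*Proof* The function $\mu_p$ is finite near $0$ and is defined by a first-order formula in the data. It is thus semialgebraic there, by the Tarski–Seidenberg theorem. A semialgebraic function either vanishes for small $\delta>0$ or has the form $a\delta^\gamma+o(\delta^\gamma)$ with $a\ne0$ and $\gamma\in\mathbb Q$ (Hà and Phạm 2017, Chap. 1). Since $\mu_p(\delta)\to0$, we get $\mu_p(\delta)\le c\delta^\gamma$ on some interval $]0,\delta_0[$, with $\gamma>0$. Apply Theorem 3(a) and let $\delta\downarrow D(p,p')+\varepsilon$. □

We now come to the main result. Define
$$W(p)=\{x\in\Omega(f):\text{no }y\in\Omega^\circ(f)\text{ satisfies }F(y)\prec F(x)\},$$
and for $z\in A$ consider the test problems
$$q_n^z=\Big(f+\tfrac1n\|\cdot-z\|\,k,\ \ F+\tfrac1n\|\cdot-z\|\,e\Big).$$

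**Theorem 6** *Let $A$ be compact and let $p$ satisfy (H1) and (H2). Then $W(p)$ is exactly the set of cluster points of approximately minimizing sequences for $p$, and the following assertions are equivalent.*

- *(a) (SISP) is sequentially generalized well-posed at $p$.*
- *(b) For every $x\in\Omega(f)\setminus E(p)$ there is $y\in\Omega^\circ(f)$ with $F(y)\prec F(x)$.*
- *(c) If $z\in E(q_n^z)$ for all $n$, then $z\in E(p)$.*

*Moreover, (SISP) is sequentially B-well-posed at $p$ if and only if $W(p)=\operatorname{cl}E(p)$.*

*Proof* *Step 1.* We show that all cluster points lie in $W(p)$. The equality $\rho_p(x)=0$ means that $g_f(x)\le0$ and that no $y$ satisfies both $g_f(y)<0$ and $\tau_F(y,x)<0$. By Lemma 1(b), $W(p)=\{\rho_p=0\}$. Since $\rho_p$ is nonnegative and lower semicontinuous, this set is closed. By Theorem 3(a), it contains $E(p)$ and all cluster points of approximately minimizing sequences.

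*Step 2.* We show that each $z\in W(p)$ belongs to $E(q_n^z)$ for all $n$. Clearly $z$ is feasible for $q_n^z$. Suppose that some $y\ne z$ is feasible for $q_n^z$ and satisfies $F(y)+\frac1n\|y-z\|e\preceq F(z)$. Then
$$g_f(y)\le-\tfrac1n\|y-z\|<0,\qquad\tau_F(y,z)\le-\tfrac1n\|y-z\|<0,$$
contrary to $z\in W(p)$. This proves the claim. As $D(q_n^z,p)\le\operatorname{diam}A/n$, the constant sequence $z$ is approximately minimizing. The first assertion follows.

*Step 3.* Since $A$ is compact, the first assertion shows that (a) is equivalent to $W(p)\subset E(p)$, which is (b). Clearly (a) implies (c), and (c) implies (b) by Step 2. Finally, a sequence in $A$ satisfies $d(x_n,E(p))\to0$ if and only if all its cluster points lie in $\operatorname{cl}E(p)$. Since $\operatorname{cl}E(p)\subset W(p)$, the last assertion follows. □

**Corollary 7** *Let the assumptions of Theorem 6 hold.*

- *(a) Sequential generalized well-posedness at $p$ implies $E(p)=E_w(p)$.*
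- *(b) If $\Omega^\circ(f)=\emptyset$, it is equivalent to $E(p)=\Omega(f)$.*
- *(c) If (H3) holds and $\Omega(f)=\operatorname{cl}\Omega^\circ(f)$, then $W(p)=E_w(p)$, and it is equivalent to $E(p)=E_w(p)$.*

*Proof* By (2) and Lemma 1, $E(p)\subset E_w(p)\subset W(p)$, which gives (a). In case (b), $W(p)=\Omega(f)$. In case (c), an inequality $\tau_F(y,x)<0$ with $y\in\Omega(f)$ persists at nearby points of $\Omega^\circ(f)$. Hence $W(p)\subset E_w(p)$. □

**Remark 3** (a) Parts (a) and (c) are the set-valued counterparts of the results of Xiang and Zhou (2006) and Chuong et al. (2009). Isolating a solution by adding a distance term is a classical device. Adding it to the constraints as well is what lets Theorem 6 dispense with any constraint qualification.

(b) The test problems preserve continuity and cone convexity of the data. So condition (b) of Theorem 6 remains necessary when only continuous or convex perturbations of such data are admitted.

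The next result derives Theorem A from Theorem 6 and shows how restrictive the strong converse property is.

**Proposition 8** *Let $A$ be convex, and let $F$ satisfy (H3) and condition (iii) of Theorem A.*

- *(a) If $y\ne x$ and $F(y)\preceq F(x)$, then $F(y)\prec F(x)$.*
- *(b) If $A$ is not contained in a line, then $F(y)\not\preceq F(x)$ for all $y\ne x$. Hence $E(f,F)=\Omega(f)$ for every $f$.*
- *(c) The hypotheses of Theorem A imply condition (b) of Theorem 6.*

*Proof* (a) Apply (iii) with $F_n=F+\frac1n\|\cdot-x\|e$, $x_n=x$ and $y_n=y$. For some $n$ we get $\tau_F(y,x)\le-\frac1n\|y-x\|<0$.

(b) Let $Q=\{(y,x)\in A\times A:y\ne x\}$ and $R=\{(y,x)\in Q:F(y)\preceq F(x)\}$. By (a),
$$R=Q\cap\{\tau_F\le0\}=Q\cap\{\tau_F<0\}.$$
As $\tau_F$ is continuous, $R$ is both open and closed in $Q$.

For each $a\in A$, the set $A\setminus\{a\}$ is path connected. Indeed, if the segment between two of its points contains $a$, one can pass instead through a point of $A$ off their line.

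Suppose that $(y,x)\in R$, and choose $z\in A\setminus\{x,y\}$. Moving one coordinate at a time, we join $(y,x)$, $(y,z)$, $(x,z)$ and $(x,y)$ by a path in $Q$. Hence $(x,y)\in R$, and $\tau_F(y,x)+\tau_F(x,y)<0$. This contradicts Lemma 1(a).

(c) Let $x\in\Omega(f)$. By (i), (ii) and Lemma 2(c), $\lambda x+(1-\lambda)x_0\in\Omega^\circ(f)$ for $\lambda\in\,]0,1[$. As $\Omega(f)$ is closed, $\Omega(f)=\operatorname{cl}\Omega^\circ(f)$. By (a) and (2), $E(p)=E_w(p)$. Now apply Corollary 7(c). □

We next remove the compactness of $A$ for uniformly quasiconvex data. The estimate involves no Slater constant. Related error bounds for strongly convex vector problems with a fixed feasible set were given by Tanabe et al. (2020).

**Theorem 9** *Let $A$ be closed and convex, and let $p$ satisfy (H1) and (H2). Assume that $\Omega(f)\neq\emptyset$, that $\bigcup_{x\in\Omega(f)}F(x)$ is bounded, and that each $F(x)-C$ is convex. Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing and vanish exactly at $0$. Suppose that for all $x,y\in A$ and $z=(x+y)/2$,*
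$$g_f(z)\le\max\{g_f(x),g_f(y)\}-\omega(\|x-y\|),\qquad F(z)+\omega(\|x-y\|)e\preceq\operatorname{conv}(F(x)\cup F(y)).$$
*Then $E(p)$ is nonempty and compact, (SISP) is sequentially generalized well-posed at $p$, and*
$$\omega\big(d(x,E(p))\big)\le2D(p,p')+\varepsilon\qquad\text{for all }p'\in\mathbb P,\ \varepsilon\ge0,\ x\in\Xi(p',\varepsilon).\tag{4}$$

*Proof* *Step 1.* We associate an efficient solution with each $x\in A$. Put $\phi=\tau_F(\cdot,x)$. If $r>\max\{\phi(y),\phi(y')\}$, the convex set $F(x)+re-C$ contains $F(y)\cup F(y')$. The assumption on $F$ therefore gives
$$\phi\big(\tfrac12(y+y')\big)\le\max\{\phi(y),\phi(y')\}-\omega(\|y-y'\|).\tag{5}$$
The set $\Omega(f)$ is closed and contains the midpoints of its points. On it, $\phi$ is lower semicontinuous and bounded below. By (5), minimizing sequences are Cauchy, so $\phi$ has a unique minimizer $s$ on $\Omega(f)$. If $y\in\Omega(f)$ and $F(y)\preceq F(s)$, then $\phi(y)\le\phi(s)$, so $y=s$. Thus $s\in E(p)$.

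*Step 2.* We prove that
$$\omega(\|x-s\|)\le2\rho_p(x).\tag{6}$$
Put $w=\omega(\|x-s\|)$, $\eta=\rho_p(x)$ and $z=(x+s)/2$, and suppose that $w>2\eta$. Then $g_f(z)\le\eta-w<-\eta$, so $z\in\Omega(f)$. By (5),
$$\phi(s)\le\phi(z)\le\max\{0,\phi(s)\}-w.$$
As $w>0$, this forces $\phi(s)<0$, whence $\phi(z)\le-w<-2\eta$. Taking $y=z$ in Definition 3 gives $\rho_p(x)>\eta$, a contradiction.

Now (4) follows from (6) and Theorem 3(a). Also $E(p)=\{\rho_p=0\}$, so $E(p)$ is closed.

*Step 3.* We show that $E(p)$ is compact. Let $\{s_n\}\subset E(p)$. The nonempty compact subsets of a compact metric space form a compact space for the Hausdorff distance. Passing to a subsequence, we may thus assume that $\{F(s_n)\}$ is $H_e$-Cauchy. By Lemma 1(c) and (5),
$$0\le\tau_F\big(\tfrac12(s_i+s_j),s_j\big)\le H_e(F(s_i),F(s_j))-\omega(\|s_i-s_j\|).$$
Hence $\{s_n\}$ is Cauchy, and it converges in $E(p)$. Compactness and (4) give well-posedness. □

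We close the section with two examples. In the first, the problem is well-posed although the feasible set is unstable and conditions (ii) and (iii) of Theorem A fail.

**Example 1** Let $A=[-3,3]^2$ with the Euclidean norm, let $T$ be the unit circle, and let $K=\mathbb R_+$, $k=1$ and $C=\mathbb R^2_+$. With $a=(1,0)$ and $c=(3,3)$, put
$$f(x,t)=\min\{\langle t,x\rangle-2,\ \|x-c\|\},\qquad F(x)=\operatorname{conv}\{(1+\|x-a\|,0),\ (0,1+\|x+a\|)\}.$$
Then $\Omega^\circ(f)=\{\|x\|<2\}$ and $\Omega(f)=\{\|x\|\le2\}\cup\{c\}$. The point $c$ is infeasible for $f+\delta$ whenever $\delta>0$.

We have $F(y)\preceq F(x)$ if and only if $\|y-a\|\le\|x-a\|$ and $\|y+a\|\le\|x+a\|$. If both inequalities are strict, then $F(y)\prec F(x)$. Thus the points of the segment $[-a,a]$ are efficient. Any other point is strictly dominated by its projection onto this segment, which lies in $\Omega^\circ(f)$. By Theorem 6, (SISP) is sequentially generalized well-posed at $(f,F)$.

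**Example 2** Let $A=\mathbb X$ be a Hilbert space with orthonormal vectors $a,v$. Let $T=[-1,1]$, $K=\mathbb R_+$, $k=1$, and let $B\in\mathcal B$ be compact and convex. For $\beta\in[0,1]$, put
$$f_\beta(x,t)=\|x-ta\|^2-1-\beta,\qquad F(x)=B+\|x-v\|^2e.$$
Then $g_{f_\beta}(x)=\|x\|^2+2|\langle a,x\rangle|-\beta$. Theorem 9 applies with $\omega(r)=r^2/4$, although $f_0$ has no Slater point. Since $E(f_\beta,F)=\{\sqrt\beta\,v\}$, the square-root rate given by (4) cannot be improved.

## 5 Regularization of (SISP)

By Corollary 7, the conclusion of Theorem A fails whenever $E(p)\ne E_w(p)$. We now restore it by modifying the perturbed problems.

Let $\nu$ be the standard Gaussian measure on $\mathbb R^l$. For $B\in\mathcal B$ and $\theta\ge0$, define
$$\Phi(B)=-\int_{\mathbb R^l}\tau(\{u\},B)\,d\nu(u),\qquad F^\theta(x)=F(x)+\theta\,\Phi(F(x))\,e.$$
The integrand is Lipschitz in $u$, so $\Phi$ is finite.

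The passage to $F^\theta$ is a set-valued analogue of the dilating cones of Henig (1982) and the modified Tchebycheff metric of Kaliszewski (1987). For the representation of set relations by functions such as $\tau(\{u\},\cdot)$, see Crespi et al. (2021). We shall also relax the constraints by the error level, as is customary for ill-posed problems (Tikhonov and Arsenin 1977).

**Lemma 10** *The function $\Phi$ is $1$-Lipschitz for $H_e$, and $\Phi(B+re)=\Phi(B)+r$. If $B,B'$ are compact, $B\preceq B'$ and $B'\not\preceq B$, then $\Phi(B)<\Phi(B')$.*

*Proof* The first two properties follow from Lemma 1(a). If $B\preceq B'$, the triangle inequality gives $\tau(\{u\},B')\le\tau(\{u\},B)$ for all $u$. At a point $u\in B'\setminus(B-C)$ we have $\tau(\{u\},B')\le0<\tau(\{u\},B)$. By continuity, the inequality is strict on a set of positive measure. □

**Lemma 11** *Let $A$ be compact and let $p$ satisfy (H1) and (H3).*

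- *(a) For each $s\in\Omega(f)$ there is $x\in E(p)$ with $F(x)\preceq F(s)$.*
- *(b) If $0\le\theta<\theta'$, then $E_w(f,F^{\theta'})\subset E(f,F^\theta)$.*

*Proof* Put $\varphi=\Phi\circ F$. This function is continuous.

(a) Let $x$ minimize $\varphi$ on the nonempty compact set $\{y\in\Omega(f):\tau_F(y,s)\le0\}$. Every feasible $y$ with $F(y)\preceq F(x)$ lies in this set. Hence $x$ is efficient by Lemma 10.

(b) Let $x\in\Omega(f)\setminus E(f,F^\theta)$. There is $y\in\Omega(f)$ with $F^\theta(y)\preceq F^\theta(x)$ and $F^\theta(x)\not\preceq F^\theta(y)$. Since $\Phi\circ F^\theta=(1+\theta)\varphi$, Lemma 10 gives $\varphi(y)<\varphi(x)$. Therefore
$$\tau_{F^{\theta'}}(y,x)=\tau_{F^\theta}(y,x)+(\theta'-\theta)(\varphi(y)-\varphi(x))<0,$$
and $x\notin E_w(f,F^{\theta'})$ by (2). □

For $s\in E(p)$, let $[s]=\{x\in\Omega(f):F(x)\preceq F(s)\}$. This is the set of efficient solutions whose values are equivalent to $F(s)$.

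**Theorem 12** *Let $A$ be compact, let $p$ satisfy (H1) and (H3), and let $\Omega(f)\ne\emptyset$. Suppose that $p_n=(f_n,F_n)\in\mathbb P$ and $D(p_n,p)\le\delta_n\to0$. Put $p_n^\theta=(f_n-\delta_nk,\ F_n^\theta)$.*

- *(a) If $\theta>0$ and $\varepsilon_n\to0$, every sequence $x_n\in\Xi(p_n^\theta,\varepsilon_n)$ has a subsequence converging to a point of $E(p)$.*
- *(b) Suppose that each $p_n$ also satisfies (H1) and (H3). Then for every $s\in E(p)$ there are $x_n^\theta\in E(p_n^\theta)$ with $d(x_n^\theta,[s])\to0$ as $(n,\theta)\to(\infty,0)$.*
- *(c) If, in addition to the assumptions of (b), $[s]=\{s\}$ for all $s\in E(p)$, then*
$$\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}H\big(E(p_n^\theta),E(p)\big)=0.\tag{7}$$

*Proof* By (1) and Lemma 10,
$$\Omega(f)\subset\Omega(f_n-\delta_nk)\subset\{g_f\le2\delta_n\},\qquad\sup_{x\in A}H_e(F_n^\theta(x),F^\theta(x))\le(1+\theta)\delta_n.\tag{8}$$

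(a) Passing to a subsequence, let $x_n\to x$. By (8) and Lemma 2(a), $x\in\Omega(f)$. Each $y\in\Omega(f)$ is feasible for $p_n^\theta$. Thus Lemma 1(c), (1) and (8) give
$$\tau_{F^\theta}(y,x_n)\ge-\varepsilon_n-2(1+\theta)\delta_n.$$
In the limit, $\tau_{F^\theta}(y,x)\ge0$. By (2) and Lemma 11(b), $x\in E_w(f,F^\theta)\subset E(p)$.

(b) The problem $p_n^\theta$ satisfies (H1) and (H3), and $s$ is feasible for it. Lemma 11(a) gives $x_n^\theta\in E(p_n^\theta)$ with $F_n^\theta(x_n^\theta)\preceq F_n^\theta(s)$. By (8) and the boundedness of $\Phi\circ F$, the maps $F_n^\theta$ converge uniformly to $F$ as $(n,\theta)\to(\infty,0)$. Every cluster point $x$ of $x_n^\theta$ in this limit therefore satisfies $g_f(x)\le0$ and $\tau_F(x,s)\le0$. That is, $x\in[s]$. The compactness of $A$ gives the claim.

(c) By (a), $\sup\{d(x,E(p)):x\in E(p_n^\theta)\}\to0$ for each $\theta>0$. For the other half of the Hausdorff distance, apply (b) to the points of a finite $r$-net of $E(p)$, and let $r\downarrow0$. □

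The two limits in (7) cannot be replaced by one, whatever method is used. This is so even for a linear objective and one convex constraint. The proof adapts the Baire category obstruction to regularizability of Vinokurov (1971).

**Proposition 13** *Let $A=[0,1]^2$, let $T$ be a singleton, and let $K=\mathbb R_+$, $C=\mathbb R^3_+$ and $F(x)=\{(x_1,-x_1,x_2)\}$. Let $\mathcal G$ be the set of continuous convex functions $f:A\to\mathbb R_+$ that vanish on $\{0\}\times[0,1]$. There is no map $\mathcal R$ from $\mathcal G\times\,]0,\infty[$ to the nonempty subsets of $A$ such that*
$$H\big(\mathcal R(f_n,\delta_n),E(f,F)\big)\to0\quad\text{whenever }f_n,f\in\mathcal G\text{ and }\|f_n-f\|_\infty\le\delta_n\to0.$$

*Proof* Write $E(f)=E(f,F)$. The space $\mathcal G$ is complete in the uniform metric. Also, $F(y)\preceq F(x)$ means that $y_1=x_1$ and $y_2\le x_2$.

*Step 1.* We show that every nonempty open subset of $\mathcal G$ contains $f',f''$ with $H(E(f'),E(f''))\ge1$. Given $f\in\mathcal G$ and $\eta>0$, choose $\lambda\in\,]0,1]$ such that $f(x)\le\eta$ whenever $x_1\le\lambda$. Put
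$$f'(x)=f(x)+\eta x_1,\qquad f''(x)=\max\{f(x)-\eta,\ 0,\ \eta(x_1-\lambda x_2)\}.$$
Both functions belong to $\mathcal G$ and lie within $\eta$ of $f$. We have $\Omega(f')=\{0\}\times[0,1]$, so $E(f')=\{(0,0)\}$. We also have $\Omega(f'')=\{x\in A:x_1\le\lambda x_2\}$, so $(\lambda,1)\in E(f'')$.

*Step 2.* Suppose that $\mathcal R$ exists. Let $\mathcal G_n$ be the set of $f\in\mathcal G$ such that $H(\mathcal R(\tilde f,1/j),E(f))\le1/7$ for all $j\ge n$ and all $\tilde f\in\mathcal G$ with $\|\tilde f-f\|_\infty\le1/j$. These sets increase and cover $\mathcal G$. Comparison with $\mathcal R(f,1/j)$ shows that
$$f,\tilde f\in\mathcal G_j,\quad\|f-\tilde f\|_\infty\le1/j\quad\Longrightarrow\quad H(E(f),E(\tilde f))\le2/7.\tag{9}$$
By Baire's theorem, there are $n$ and a nonempty open set $O$ of diameter at most $1/n$ such that $\mathcal G_n\cap O$ is dense in $O$. Each $f\in O$ belongs to some $\mathcal G_j$ with $j\ge n$, and lies within $1/j$ of an element of $\mathcal G_n\cap O\subset\mathcal G_j$. Three applications of (9) now give $H(E(f'),E(f''))\le6/7$ for all $f',f''\in O$. This contradicts Step 1. □

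Finally, outside countable sets of parameters, the modified problems are themselves B-well-posed. For these problems no error bound needs to be known.

**Theorem 14** *Let $A$ be compact and let $p$ satisfy (H1) and (H3).*

- *(a) For all but countably many $\beta\in\mathbb R$, one has $\Omega(f-\beta k)=\operatorname{cl}\Omega^\circ(f-\beta k)$.*
- *(b) For each $\beta$ with this property, (SISP) is sequentially B-well-posed at $(f-\beta k,F^\theta)$ for all but countably many $\theta\ge0$.*

*Proof* Let $\{U_j\}$ be a countable base of open sets of $A$.

(a) By Lemma 2(a), $\operatorname{cl}\{g_f<\beta\}\subset\{g_f\le\beta\}$. If the inclusion is strict, some $U_j$ meets $\{g_f\le\beta\}$ and misses $\{g_f<\beta\}$. Then $\beta=\inf_{U_j}g_f$, and there are only countably many such numbers.

(b) We may assume that $\beta=0$. Put $S_\theta=E_w(f,F^\theta)$. By Corollary 7(c), $S_\theta=W(f,F^\theta)$. If B-well-posedness fails at $(f,F^\theta)$, Theorem 6 yields a set $U_j$ that meets $S_\theta$ and misses $E(f,F^\theta)$. By Lemma 11(b), $U_j$ misses $S_{\theta'}$ for all $\theta'>\theta$. Hence $\theta=\sup\{\theta'\ge0:S_{\theta'}\cap U_j\ne\emptyset\}$. Again there are only countably many such numbers. □

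The last example shows that generalized well-posedness cannot be claimed in Theorem 14. It also shows that B-well-posedness is compatible with $E\ne E_w$.

**Example 3** Let $A=[0,1]\cup\{2\}$, $f\equiv-k$, $C=\mathbb R^2_+$ and $e=(1,1)$. Put $F(x)=\{(x,-x)\}$ on $[0,1]$ and $F(2)=\{(-1,-\frac12)\}$. The function $\Phi\circ F$ is $1$-Lipschitz on $[0,1]$.

Let $\theta\ge0$ be small. On $[0,1]$, the first coordinate of $F^\theta$ is strictly increasing and exceeds that of $F^\theta(2)$. The second is strictly decreasing and equals that of $F^\theta(2)$ at one point $a_\theta\in\,]0,1[$. Hence
$$E(f,F^\theta)=\,]a_\theta,1]\cup\{2\},\qquad W(f,F^\theta)=E_w(f,F^\theta)=[a_\theta,1]\cup\{2\}.$$
By Theorem 6, all these problems are sequentially B-well-posed, and none is sequentially generalized well-posed.

## 5 Conclusions

For objectives with nonempty bounded values, one function of the nominal data describes all points that can become efficient under a uniform perturbation of given size. On compact decision sets, under (H1) and (H2), this replaces the sufficient conditions of Duy and Long (2023) by a necessary and sufficient one. If the objective is continuous and an error bound is known, regularization gives subsequential convergence to efficient solutions even when that condition fails.

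The exact modulus in Theorem 4 refers to unrestricted uniform perturbations. We have not determined it for narrower classes, such as convex perturbations or perturbations of the constraints alone.
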